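# Descriptive Changes in Multi-Context Systems: How Far from the Context Can a Causal Link Vanish?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal link can disappear from the graph of one context although its mechanism is unchanged, because that context never visits the states in which the link acts. Rabel, Günther, Runge and Gerhardus call such changes descriptive and observe that they need not be adjacent to the context variable. We ask how far away they can be.

We consider acyclic models whose mediators have gap-free noise, gain at most $L$, signal-to-noise ratio at most $\kappa$ and at most $\Delta$ parents. For exogenous contexts we determine exactly, on every graph, the largest strength of a link that can vanish descriptively. For endogenous contexts we determine, within a factor of four at every distance, the largest product of link strength and context probability. Links far upstream can vanish descriptively only in rare contexts.

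These bounds decay super-exponentially with distance if $L\le1$. For $L>1$ there is a sharp threshold. When $\kappa\le1$, descriptive changes have unbounded range if and only if $\Delta\kappa$ exceeds the first positive zero of $\sum_j(-z)^jL^{-j(j-1)/2}/j!$.

## 1 Introduction

Data from different seasons, regions or system states often follow the same physical laws over different ranges of values. The *physical* and *descriptive* graphs of [1, 2] keep these two aspects apart. A physical change of a link occurs at a child of the context variable $R$. A descriptive change, by contrast, can survive the insertion of a mediator between $R$ and the link [1, §7.1, §A.3]. We study what happens when many mediators are inserted.

**Example 1.1.** Meltwater passing through $d$ reservoirs. Let $R=0$ indicate winter and $R=1$ summer. Reservoir $j$ absorbs an amount $\xi_j$, independent and uniform on $[0,1]$, and passes on any surplus:
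$$X_1=R-\xi_1,\qquad X_{j+1}=(X_j)_+-\xi_{j+1},\qquad Y=(X_d)_++\eta_Y .$$

Three points stand out:

- (a) In winter $X_d\le0$. For every $d$, the link $X_d\to Y$ is therefore missing from the descriptive graph of winter, while it remains in the physical graph.
- (b) In summer the link acts only if $\xi_1+\dots+\xi_d<1$, which has probability $1/d!$. For $d=10$, fewer than one sample in three million shows it.
- (c) Is (b) an accident of this example? Other models might carry the change further, by amplifying it, by sending it along many paths, or by making the context endogenous.

Point (c) matters for causal discovery, because it determines where context-specific tests are needed. It also matters for interpretation: a link that vanishes beyond the range of descriptive changes must have changed physically. We answer (c) for a nonparametric class of models.

**Contributions.**

- We bound descriptive changes on any acyclic graph by an explicit recursion (Prop. 4.2, Thm. 4.3). The bound is optimal for exogenous contexts, and optimal within a factor of four for endogenous ones (Prop. 4.4).
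- We find the decay with distance for all parameters, including the threshold beyond which there is no decay (Thm. 4.5).
- We derive a quantitative rule for recognizing physical changes, and a radius beyond which descriptive changes cannot be seen in $N$ samples (§6).
- We give a model in which the context stays statistically visible at every distance although descriptive changes die out (§7.1).

## 2 Related Literature

The graphs studied here were introduced in [2] and compared in [1]. Labeled DAGs [3] encode only changes governed by the parents of the affected node, and the method of [2] assumes that changes occur next to $R$. The closest causal result is a rule of [1, §6.2], in the spirit of joint causal inference [4]. It says that a vanishing link into a child $Y$ of $R$ has changed physically if $R$ and the other parents of $Y$ share no ancestor. We extend this rule from infinite to finite distance.

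The strongest general bound we know for signals in noisy networks is due to Evans and Schulman [5] and Polyanskiy and Wu [6, Thm. 8]. It bounds the total variation between two values of a source by site percolation, each node being open with probability equal to its Dobrushin coefficient. For an exogenous context, uniform additive noise and $\kappa\le1$, this bounds our quantity by percolation with parameter $\kappa$, whatever $L$ is. We show that the true parameter is strictly smaller, and that for $L\le1$ the decay is faster than any exponential. The example in §7.1 shows that no bound on total variation can yield our result. Related causal work studies the decay of outlier scores [7] and the loss of links in extreme-value limits [8].

Several ingredients have earlier sources. Our coupling refines disagreement percolation [9] by tracking the size of a disagreement. Absorbing a displacement gradually into successive noise terms is the idea behind privacy amplification by iteration [10]. The game in §5.1 is ordinary backward induction, in the spirit of collective coin flipping [11]. Our recursion is a capped variant of the max-type recursions surveyed in [12]. Finally, Alsmeyer, Bostan, Raschel and Simon [13] connected the first zero of the deformed exponential to truncated Volterra operators and to persistence of autoregressive sequences. Our eigenvalue computation is of the same kind. To our knowledge, the question about descriptive graphs and the extremal results that answer it are new.

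## 3 Causal Graphical Models

### 3.1 Structural Causal Models

We consider finitely many variables $X_v=f_v(X_{\mathrm{Pa}(v)},\eta_v)$, $v\in V$, with independent noises, Polish value spaces and Borel mechanisms. The argument sets $\mathrm{Pa}(v)$ form a DAG $G$, which contains the union graph of [1]. We write $k_v(\cdot\mid x)$ for the law of $f_v(x,\eta_v)$. Every node counts as its own ancestor, and a set is *ancestral* if it contains the parents of its members.

The context $R\in V$ takes finitely many values $r$, each with positive probability. It is *exogenous* if it has no parents. Throughout, $Y\ne R$ is a node, $A=\mathrm{Pa}(Y)\setminus\{R\}$ and $W\in A$.

### 3.2 Induced Graphical Objects

Let $S$ and $S_r$ be the supports of $P(X_A)$ and $P(X_A\mid R=r)$. We say that $W\to Y$ is **silent** on a set $C$ in context $r$ if
$$f_Y(x,r,\eta_Y)=f_Y(x',r,\eta_Y)\quad\text{almost surely}$$
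whenever $x,x'\in C$ differ only at $W$. The argument $r$ is ignored if $R\notin\mathrm{Pa}(Y)$.

**Definition 3.1** ([1, §3.2, §B.2]). The link $W\to Y$ belongs to the **physical graph** $G^{\rm phys}_{R=r}$ unless it is silent on $S$. It belongs to the **descriptive graph** $G^{\rm descr}_{R=r}$ unless it is silent on $S_r$.

To capture point (b), we measure a link by the fraction of the pooled data that must be discarded to make it disappear.

**Definition 3.2.** The **strength** of the link and the **excluded mass** at $Y$ are
$$s_r=\inf\{P(X_A\notin C): C\text{ Borel},\ W\to Y\text{ silent on }C\text{ in context }r\},\qquad \mu_r=P(X_A\notin S_r).$$

**Lemma 3.3.**

- (i) If $s_r>0$, the link is in $G^{\rm phys}_{R=r}$.
- (ii) If the link is not in $G^{\rm descr}_{R=r}$, then $s_r\le\mu_r$.
- (iii) If $\mu_r=0$, then $Y$ has the same parents in both graphs.

*Proof.* For (i) and (ii), take $C=S$ and $C=S_r$. In (iii), $S_r$ is a closed subset of $S$ of full measure, so $S_r=S$. ∎

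### 3.3 Tame Mechanisms

Noiseless mediators could copy $R$ over any distance, so some assumption is needed. Fix $L,\kappa\in(0,\infty)$ and an integer $\Delta\ge1$. For parent values $x,x'$, let $\|x-x'\|$ be the largest coordinate difference. Distinct values of $R$, or of any variable that is not real-valued, count as infinitely far apart.

**Definition 3.4.** A node $v\ne R$ is **tame** if it is real-valued, has at most $\Delta$ parents besides $R$, and satisfies the following for all $x,x'$ in a set of parent values of probability one:

- (T1) $k_v(\cdot\mid x)$ has a density that is at most $1$, positive on an interval $(l(x),h(x))$ and zero elsewhere.
- (T2) $(h(x)-h(x'))_++(l(x')-l(x))_+\le\min(\kappa,\,L\|x-x'\|)$.

Endpoints may be infinite, and equal infinite endpoints have difference $0$. A set is tame if all its nodes are. In particular, a tame set does not contain $R$.

The bound $1$ fixes the unit in which a variable is measured. The main example is $X_v=g(X_{\mathrm{Pa}(v)})+\eta_v$, where $\eta_v$ has a density as in (T1) and $g$ is $L$-Lipschitz with range of length at most $\kappa$. Additivity is not required, since (T2) concerns only the endpoints of the support. The mediators of Example 1.1 are tame with $L=\kappa=\Delta=1$.

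## 4 The Range of Descriptive Changes

### 4.1 Range Properties

**Formalizing the Result:** The worst case turns out to be a network version of Example 1.1.

**Definition 4.1.** Let $B\subset U\subset V\setminus\{R\}$, and let the $\xi_v$ be independent and uniform on $[0,1]$. Put $Z_v=\infty$ for $v\notin U$, and
$$Z_v=\Big(\min\big(\kappa,\ L\max_{u\in\mathrm{Pa}(v)}Z_u\big)-\xi_v\Big)_+\qquad(v\in U),\tag{1}$$
where an empty maximum is $0$. Define $\theta(U,B)=P(\max_{v\in B}Z_v>0)$.

For the full $\Delta$-ary tree, put $\zeta_0=\infty$ and
$$\zeta_{n+1}=\max_{i\le\Delta}\big(\min(\kappa,L\zeta_n^{(i)})-\xi_i\big)_+ ,$$
with independent copies $\zeta_n^{(i)}$ of $\zeta_n$ and fresh uniforms $\xi_i$. Define
$$\theta_n=P(\zeta_n>0),\qquad \Theta_d=\max_{m+n=d-1}\theta_m\theta_n\quad(m,n\ge0).$$

Call $U\subset V\setminus\{R\}$ **admissible** if it is tame or ancestral. If $U$ is ancestral, then $\theta(U,B)=0$.

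**Proposition 4.2.** Let $U\supset A$ and $U'\supset\mathrm{Pa}(R)$ be disjoint admissible sets. Then, for every context $r$,
$$\mu_r\le\theta(U,A)\qquad\text{or}\qquad P(R=r)\le\theta(U',\mathrm{Pa}(R)).$$

The mechanisms outside $U\cup U'$, including that of $R$, are arbitrary.

To express this through distances, let $U_m(B)$ be the set of nodes having a directed path of fewer than $m$ edges into $B$. The **distance** $d$ is the least total length of two directed paths with a common start, one ending at $R$ and the other in $A$. In Example 1.1 it is the number of reservoirs.

**Theorem 4.3.** Assume $|A|,|\mathrm{Pa}(R)|\le\Delta$, and let $m,n\ge1$.

- (a) *Downstream.* If $R$ is exogenous and $U_m(A)$ is tame, then $\mu_r\le\theta_m$.
- (b) *Upstream.* Suppose $U_n(\mathrm{Pa}(R))$ is tame and no ancestor of $A$ lies in $U_n(\mathrm{Pa}(R))\cup\{R\}$. If $P(R=r)>\theta_n$, then $Y$ has exactly the same parents in $G^{\rm descr}_{R=r}$ and $G^{\rm phys}_{R=r}$.
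- (c) *General position.* If all ancestors of $A\cup\{R\}$ other than $R$ are tame and $d<\infty$, then
$$\mu_r\cdot P(R=r)\le\Theta_d .$$

By Lemma 3.3, parts (a) and (c) bound the strength of every link into $Y$ that is missing from the descriptive graph. These bounds are sharp.

**Proposition 4.4.** Among models in which $W\to Y$ is missing from $G^{\rm descr}_{R=r}$ and $f_Y$ does not depend on $R$, the following hold.

- (a) Fix any DAG in which $R$ is a root and each node has at most $\Delta$ parents besides $R$. Let $U$ be the set of ancestors of $A$ other than $R$. The supremum of $s_r$ over models with $U$ tame is $\theta(U,A)$. In particular, $\theta_m$ is optimal in Thm. 4.3(a).
- (b) Thm. 4.3(b) fails if $\theta_n$ is replaced by any smaller number.
- (c) Under the hypotheses of Thm. 4.3(c), the supremum of $s_r\cdot P(R=r)$ lies in $[\Theta_d/4,\Theta_d]$.

**The Proof-Idea:** The events $\{X_A\notin S_r\}$ and $\{R=r\}$ almost never occur together. We let one player control the nodes in $U$ and another those in $U'\cup\{R\}$. Each player may choose any value that the local noise permits.

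A player can imitate an independent sample of the model by always choosing a permitted value as close as possible to the sample's value. Whatever happens at the other nodes, the error is dominated by (1). So the player can force every event whose probability exceeds the probability that the imitation fails. If both events could be forced, playing the two strategies together would make both occur.

### 4.2 Threshold Properties

For $L>1$, put $q=1/L$. Let $\lambda=\lambda(L,\kappa)$ be the spectral radius on $C[0,q\kappa]$ of
$$(Tu)(t)=\int_0^1\mathbf 1\{t+s<\kappa\}\;u\Big(\frac{t+s}{L}\Big)\,ds .\tag{2}$$
Let $z(q)$ be the first positive zero of the deformed exponential
$$\mathcal E_q(z)=\sum_{j\ge0}q^{\binom j2}\frac{(-z)^j}{j!}.$$

**Theorem 4.5** (proof in §A).

(a) If $L\le1$, then
$$\frac{\min(\kappa,1)^n\,L^{\binom n2}}{n!}\ \le\ \theta_n\ \le\ \frac{(\Delta\kappa)^n\,L^{\binom n2}}{n!}.$$

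(b) If $L>1$, then $0<\lambda\le1$ and
$$a_n\le\theta_n\le C\,a_n .$$
Here $a_n$ is the probability that a Galton–Watson process with $\mathrm{Binomial}(\Delta,\lambda)$ offspring reaches generation $n$, and $C$ depends only on $L$ and $\kappa$.

(c) The zero $z(q)$ exists and exceeds $1$. Moreover $\lambda\le\kappa/z(q)\le e\kappa(1-q)$, and $\lambda=\kappa/z(q)$ if $\kappa\le1$.

By (a), Example 1.1 is the best possible chain with its parameters. For (b), the classical asymptotics [14, Ch. I] are:

- $a_n\asymp(\Delta\lambda)^n$ if $\Delta\lambda<1$;
- $a_n\asymp1/n$ if $\Delta\lambda=1$ and $\Delta\ge2$;
- $\inf_n a_n>0$ otherwise.

Since $\Theta_d\to0$ exactly when $\theta_n\to0$, exogenous and endogenous contexts have the same threshold.

**Corollary 4.6.** Let $\kappa\le1$ and $L>1$. The supremum in Prop. 4.4(c) tends to zero with the distance if and only if
$$\Delta\kappa\le z(1/L).$$

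For $\Delta=L=2$, the critical ratio is $\kappa=z(1/2)/2\approx0.744$. The percolation bound of [6] gives decay only up to $\kappa=1/2$.

## 5 Proof of the Range Properties

### 5.1 Forcing an Event

Number the nodes $1,\dots,|V|$ in a causal order.

**Definition 5.1.** Let $U\subset V$, and let $E$ be a Borel set of configurations. Define Borel sets $E_i$ of histories $x_{\le i}$ backwards, starting from $E_{|V|}=E$. A history $x_{<i}$ belongs to $E_{i-1}$ if the section $\{y:(x_{<i},y)\in E_i\}$ has, under $k_i(\cdot\mid x_{\mathrm{Pa}(i)})$,

- positive measure, in case $i\in U$;
- measure one, in case $i\notin U$.

We say that $U$ **forces** $E$ if the empty history belongs to $E_0$.

**Lemma 5.2.** If two disjoint sets force $E$ and $F$ respectively, then $P(E\cap F)>0$.

*Proof.* We show by backward induction that the model, continued from any history in $E_i\cap F_i$, ends in $E\cap F$ with positive probability. This is clear for $i=|V|$.

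Take a history in $E_{i-1}\cap F_{i-1}$. Node $i$ lies in at most one of the two sets. Hence one of the two sections has measure one and the other has positive measure, so their intersection has positive measure. By induction, the continuation probability is positive on this intersection, and so is its integral. ∎

### 5.2 Imitating a Sample

**Lemma 5.3.** Let $U$ be admissible, let $B\subset U$, and let $E$ depend only on $X_B$. If $P(E)>\theta(U,B)$, then $U$ forces $E$.

*Proof.* **Case 1: $U$ is ancestral.** Let $p_i(x_{\le i})$ be the probability that the continuation of $x_{\le i}$ ends in $E$. It depends only on coordinates in $U$. We check backwards that $p_i>0$ implies membership in $E_i$.

Suppose $p_{i-1}>0$. If $i\in U$, then $p_i>0$ on a section of positive measure. If $i\notin U$, then $p_i=p_{i-1}>0$ for every value of $x_i$. Since $p_0=P(E)>0$, the claim follows.

**Case 2: $U$ is tame.** Suppose that $U$ does not force $E$. We show $P(E)\le\theta(U,B)$. Fix $\varepsilon>0$.

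*Step 1: a coupling.* We construct $X\sim P$ and a second configuration $\tilde X$ node by node. We maintain two properties: $\tilde X_{\le i}\notin E_i$ almost surely, and the law of $\tilde X_{\le i}$ is absolutely continuous with respect to that of $X_{\le i}$. Both hold for $i=0$. The second makes (T1) and (T2) available for both histories.

Given the two histories, draw $X_i$ from $k_i(\cdot\mid X_{\mathrm{Pa}(i)})$. Write $\tilde k=k_i(\cdot\mid\tilde X_{\mathrm{Pa}(i)})$, and let $\Sigma$ be the section of $E_i$ at $\tilde X_{<i}$.

- If $i\notin U$, then $\tilde k(\Sigma)<1$. Draw $\tilde X_i$ from $\tilde k$ conditioned on the complement of $\Sigma$.
- If $i\in U$, then $\tilde k(\Sigma)=0$. By (T1), $\Sigma$ meets the interval $\tilde I=(\tilde l,\tilde h)$ of $\tilde k$ in a Lebesgue-null set. If $X_i\in\tilde I$, put $\tilde X_i=X_i$. Otherwise draw $\tilde X_i$ uniformly from the points of $\tilde I$ within $\varepsilon$ of the endpoint nearest to $X_i$.

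In the second case, the law of $\tilde X_i$ given the two histories has a Lebesgue density and is carried by $\tilde I$. So in both cases it avoids $\Sigma$ and is absolutely continuous with respect to $\tilde k$. Both properties persist.

At the end $\tilde X\notin E$ almost surely, and therefore
$$P(E)\le P(X_B\ne\tilde X_B).\tag{3}$$

*Step 2: the error at one node.* Put $D_i=|X_i-\tilde X_i|$ for $i\in U$, and $D_i=\infty$ otherwise. Write
$$c_i(D)=\min\big(\kappa,\,L\max_{u\in\mathrm{Pa}(i)}D_u\big).$$

Fix $i\in U$ and condition on both histories. Let $(l,h)$ be the interval of $X_i$, and put $a=(h-\tilde h)_+$ and $b=(\tilde l-l)_+$. By (T2), $a+b\le c_i(D)$. Let $\delta$ be the distance from $X_i$ to $\tilde I$. The density of $X_i$ is at most $1$, so for $t\ge0$
$$P(\delta>t)\le(a-t)_++(b-t)_+\le(c_i(D)-t)_+ .$$
Thus $\delta$ is stochastically dominated by $(c_i(D)-\xi_i)_+$.

Let $\phi_\varepsilon(y)=(y+\varepsilon)\mathbf 1\{y>0\}$. This function is nondecreasing, and $D_i\le\phi_\varepsilon(\delta)$ almost surely. So, given the histories, $D_i$ is dominated by $\phi_\varepsilon(c_i(D)-\xi_i)$.

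*Step 3: the error on the whole graph.* Let $Z^\varepsilon$ solve (1) with $\phi_\varepsilon$ in place of $(\cdot)_+$. Let $g_i(z_{\le i})$ be the probability that this recursion, continued from $z_{\le i}$, is positive somewhere in $B$. The recursion is monotone, so $g_i$ is nondecreasing in each coordinate.

For $i\in U$, Step 2 gives $\mathbb E\,g_i(D_{\le i})\le\mathbb E\,g_{i-1}(D_{<i})$. For $i\notin U$ equality holds. Chaining these inequalities and using (3),
$$P(E)\le P\big(\max_{v\in B}Z^\varepsilon_v>0\big).$$

Almost surely $\xi_v\ne c_v(Z)$ for all $v\in U$. On this event, induction along the causal order shows two things as $\varepsilon\downarrow0$: $Z_v^\varepsilon\to Z_v$, and $Z^\varepsilon_v=0$ eventually whenever $Z_v=0$. Bounded convergence now gives $P(E)\le\theta(U,B)$. ∎

### 5.3 The Range Bounds

*Proof of Prop. 4.2.* Suppose both inequalities fail. By Lemma 5.3, $U$ forces $E=\{X_A\notin S_r\}$.

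The event $F'=\{k_R(\{r\}\mid X_{\mathrm{Pa}(R)})>0\}$ has probability at least $P(R=r)$, so $U'$ forces $F'$. It follows that $U'\cup\{R\}$ forces $F=\{R=r\}$. Indeed, if $R$ is node $j$, both backward constructions give the set $F'$ at stage $j-1$, and they agree from there on.

Lemma 5.2 now yields $P(X_A\notin S_r,\,R=r)>0$, contradicting the definition of $S_r$. ∎

Next we show that trees are the worst graphs.

**Lemma 5.4.** If $|B|\le\Delta$ and $U=U_m(B)$ is tame, then $\theta(U,B)\le\theta_m$.

*Proof.* We show for $j=1,\dots,m$ that $\max_{v\in C}Z_v$ is stochastically dominated by $\zeta_j$ whenever $C\subset U_{m-j+1}(B)$ and $|C|\le\Delta$. The case $j=m$, $C=B$ is the lemma.

Let $v\in C$. Then $\max_{u\in\mathrm{Pa}(v)}Z_u$ is dominated by $\zeta_{j-1}$. For $j=1$ this is trivial. For $j\ge2$ it is the induction hypothesis, because $\mathrm{Pa}(v)\subset U_{m-j+2}(B)\subset U$ excludes $R$ and so has at most $\Delta$ elements. As $\xi_v$ is independent of this maximum, $Z_v$ is dominated by $(\min(\kappa,L\zeta_{j-1})-\xi)_+$.

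Increasing events in independent variables are positively correlated [15], and each event $\{Z_v\le t\}$ is increasing in the $\xi_u$. Hence
$$P\big(\max_{v\in C}Z_v\le t\big)\ge\prod_{v\in C}P(Z_v\le t)\ge P(\zeta_j\le t).\qquad∎$$

*Proof of Thm. 4.3.* We combine Prop. 4.2 with Lemma 5.4.

(a) Take $U=U_m(A)$ and $U'=\emptyset$. The second alternative would say $P(R=r)=0$, so the first holds.

(b) Let $U$ be the set of ancestors of $A$, and let $U'=U_n(\mathrm{Pa}(R))$. The second alternative is excluded by hypothesis. So $\mu_r=0$, and Lemma 3.3(iii) applies.

(c) Let $m$ be the largest index in $\{0,\dots,d-1\}$ with $\mu_r\le\theta_m$, and put $n=d-1-m$. It suffices to show $P(R=r)\le\theta_n$. This is trivial if $n=0$, since $\theta_0=1$.

Otherwise $\mu_r>\theta_{m+1}$. Take $U=U_{m+1}(A)$ and $U'=U_n(\mathrm{Pa}(R))$. A node common to $U$ and $U'\cup\{R\}$ would have paths to $A$ and $R$ of total length at most $m+n<d$. So $U$ and $U'$ are disjoint and exclude $R$, and hence are tame. The first alternative fails, so the second holds. ∎

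### 5.4 Extremal Models

*Proof of Prop. 4.4.* A *relay* with inputs $x_u$ is the tame mechanism
$$X_v=\min\big(\kappa,\,L\max_u(x_u)_+\big)-\xi_v .$$
Positive parts of relays obey (1). A *tree of depth $m$* has $\Delta$ relays on level $1$, and each relay on a level $j<m$ has $\Delta$ parents of its own on level $j+1$. The relays on level $m$ all read one common input. If that input is at least $\kappa/L$, some relay on level $1$ is positive with probability $\theta_m$. If it is at most $0$, none is.

At $Y$ we use
$$Y=e^{X_W}\max_{u\in A}(X_u)_++\eta_Y .$$
The link $W\to Y$ is silent on $O=(-\infty,0]^A$. Outside $O$, the mechanism is strictly increasing in $x_W$. So if the link is silent on $C$, then $C\setminus O$ meets each line in direction $W$ at most once, and is Lebesgue-null. In the models below $X_A$ has a density, and therefore
$$s_r=P(X_A\notin O).$$

(a) Let $R$ be binary and make every node of $U$ a relay. As a parent, $R$ supplies the input $0$ if $R=0$ and $\infty$ if $R=1$. Then $S_0\subset O$, so the link is missing in context $0$, and $s_0=P(R=1)\,\theta(U,A)$. Now let $P(R=1)\to1$. The matching upper bound is Prop. 4.2 with $U'=\emptyset$. On the tree of depth $m$, we have $\theta(U,A)=\theta_m$.

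(b), (c) Fix $m,n\ge0$, $p\in(0,1)$ and $K\ge1$. Let $H$ be a root, uniform on $[-(1-p)K,\,pK]$. It is tame. Feed $H$ into a tree of depth $m$ whose first level is $A$. Feed $-H$ into a second tree, of depth $n$, whose first level is $\mathrm{Pa}(R)$. Depth $0$ means that $A=\{H\}$, or that $R$ reads $-H$ directly. Let $R=1$ if one of its inputs is positive, and $R=0$ otherwise.

The distance is $m+n+1$. The event $R=1$ implies $H<0$, which implies $X_A\in O$. So the link is missing in context $1$. As $K\to\infty$,
$$s_1\ge P(H\ge\kappa/L)\,\theta_m\to p\,\theta_m,\qquad P(R=1)\ge P(H\le-\kappa/L)\,\theta_n\to(1-p)\,\theta_n .$$

For (b), take $m=0$ and $p$ small. The link is physical by Lemma 3.3(i). For (c), take $p=1/2$ and a pair $(m,n)$ attaining $\Theta_d$. ∎

### 5.5 Counter-Example for Noise with Gaps

The interval in (T1) is needed. Let $g(x)$ be the distance from $x$ to $2\mathbb Z$, so that $L=\kappa=1$. Let the noises be uniform on $\bigcup_{j=1}^k[2j,2j+1/k]$, with density $1$. For $R\in\{0,1\}$, put $X_1=R+\eta_1$ and $X_{i+1}=g(X_i)+\eta_{i+1}$. By induction, $|g(X_i)-R|\le i/k$. The two contexts thus have disjoint supports at every $i<k/2$, and $k$ is arbitrary.

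## 6 Joint Causal Inference and Finite Samples

Under the hypotheses of Thm. 4.3(c), put $\beta=\theta_d$ if $R$ is exogenous and $\beta=\Theta_d/P(R=r)$ otherwise. In both cases $\mu_r\le\beta$.

**Corollary 6.1.** Suppose $W\to Y$ is missing from $G^{\rm descr}_{R=r}$.

- (a) If the link has strength greater than $\beta$ in some other context, then $R\in\mathrm{Pa}(Y)$, and the mechanism of $Y$ differs between the two contexts.
- (b) If $R\notin\mathrm{Pa}(Y)$, then $f_Y$ can be replaced by a mechanism that ignores $W$ entirely, while the law of $N$ independent pooled samples changes by at most $N\beta$ in total variation.

*Proof.* (a) Equal mechanisms have equal strengths, whereas $s_r\le\beta$.

(b) Under $P(\cdot\mid X_A\in S_r)$, average $k_Y$ over the conditional law of $X_W$ given $X_{A\setminus W}$. This gives a kernel that ignores $W$. It equals $k_Y$ almost everywhere on $S_r$, because there $k_Y$ is constant along lines in direction $W$. The two models can thus be coupled to agree unless $X_A\notin S_r$. A union bound over the samples finishes the proof. ∎

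If $d=\infty$, Prop. 4.2 with two ancestral sets gives $\mu_r=0$ without any tameness. This recovers the rule of [1, §6.2].

By (b), once $N\beta$ is small, a link that vanishes in one context cannot be told from a link that is absent in all of them. For an exogenous context, Thm. 4.5 gives the resulting radius:

| Parameters | Largest $d$ with $\theta_d\ge1/N$ |
|---|---|
| $L<1$ | $\sim\sqrt{2\log N/\log(1/L)}$ |
| $L=1$ | $\sim\log N/\log\log N$ |
| $L>1$, $\Delta\lambda<1$ | $\sim\log N/\log(1/(\Delta\lambda))$ |
| $L>1$, $\Delta\lambda=1$, $\Delta\ge2$ | $\asymp N$ |
| all other cases | unbounded for large $N$ |

In the first two rows, neither $\Delta$ nor $\kappa$ affects the leading term.

## 7 Practical Examples

### 7.1 A Shift that Outlasts the Change of Support

One might suspect that descriptive changes fade only because distant variables forget the context. The following model shows otherwise.

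Take a binary tree directed towards a single node $W$, with additive noises uniform on $[-1/2,1/2]$. The leaves equal $10R$ plus noise, where $R=\pm1$. Every other node equals $L(x_1+x_2)/2$, clipped to $[-20,20]$, plus noise. We choose $L=241/240$. The tree is tame with $\kappa=40$ and $\Delta=2$. By Thm. 4.5(c), $\Delta\lambda\le80e/241<0.91$. So the excluded mass at a node with sole parent $W$ decays exponentially in the depth.

Nevertheless, given $R=1$, every node has mean at least $10$ and variance at most $1/5$. This holds at the leaves. For the induction step, the unclipped value has mean at least $10L$, and its centered part $Q$ has variance at most $L^2/10\le1/9$. Clipping does not increase variance, and $1/9+1/12<1/5$. The clipped value is at least
$$\min(10L+Q,\,20)\ \ge\ 10L+Q-(Q-9)_+\ \ge\ 10L+Q-Q^2/36 .$$
Its mean is therefore at least $10+1/24-1/324>10$.

By Chebyshev's inequality and symmetry, the sign of $X_W$ equals $R$ with probability at least $0.998$, at every depth. Now let $Y=(X_W)_++\eta_Y$. This link acts in at most $0.2\%$ of the samples with $R=-1$. Yet by Thm. 4.3(a) it belongs to the descriptive graph of that context at all large depths. Making a distant link rare can thus be possible where removing it is not. This is relevant to the finite-sample graphs proposed in [1, §B.3].

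### 7.2 Links that Outlive a Context

The conclusion of [1] points to time series in which states from one context persist into the next. Distance then becomes time.

Suppose that after a switch each coordinate is updated from the previous state by a fixed mechanism that is tame at all parent values. Let $\pi$ be a stationary law of the new dynamics. Then, for every initial law and every set $A$ of at most $\Delta$ coordinates,
$$P\big(X_A(m)\notin\operatorname{supp}\pi_A\big)\le\theta_m .$$
To see this, let an exogenous binary $R$ choose the initial law, with $R=r$ selecting $\pi$. Apply Thm. 4.3(a) to the unrolled graph and let $P(R=r)\to0$.

For $L\le1$, links that are silent on the new stationary support therefore fade super-exponentially after a switch.

## 8 Conclusion

The definition of the descriptive graph permits changes at any distance from the context. For tame mechanisms we have determined what such a change costs. Below an explicit threshold, a remote link can vanish descriptively only if the link is weak or the context is rare. Far upstream, rarity is necessary however weak the link is. This gives a quantitative form to the suggestion in [1] that restricted support explains apparent changes of mechanism during extreme events.

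**Future Work:** It would be useful to treat vector-valued mediators and cyclic union graphs, and to estimate $L$ and $\kappa$ from the boundaries of conditional supports.

**Limitations:** The results are worst-case statements over a model class, and a particular model may have a much shorter range. They concern exact supports, which §7.1 shows can behave differently from approximate ones. For $\kappa>1$, the threshold is given by the spectral radius of (2), which we bound but do not evaluate in closed form.

## A Proof of the Threshold Properties

We prove Thm. 4.5. Put $\tau_n(t)=P(\zeta_n>t)$ for $t\ge0$, and $\psi(s)=1-(1-s)_+^\Delta$. The function $\psi$ is nondecreasing and concave on $[0,\infty)$, with $\psi(0)=0$. Formula (2) makes sense for every $L$, and Def. 4.1 gives
$$\tau_0=1,\qquad\tau_{n+1}=\psi(T\tau_n),\qquad\theta_n=\tau_n(0).$$

Define also
$$(T_bu)(t)=\int_t^\infty\mathbf 1\{y<b\}\,u(y/L)\,dy .$$
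On nonnegative functions, $T_{\min(\kappa,1)}\le T\le T_\kappa$.

**Part (a).** Since $s\le\psi(s)\le\Delta s$ on $[0,1]$, we have $T^n1\le\tau_n\le\Delta^nT^n1$. For $L\le1$ and $n\ge1$, induction gives
$$(T_b^n1)(t)=L^{-\binom n2}\,\frac{(bL^{n-1}-t)_+^n}{n!}.$$
At $t=0$ this equals $b^nL^{\binom n2}/n!$, which proves both bounds.

**Part (b).** Let $J=[0,q\kappa]$. The operator $T$ maps the unit ball of $C(J)$ to uniformly bounded, uniformly Lipschitz functions, so it is compact. It is positive, so $\|T^n\|=\|T^n1\|$. Hence, for a strictly positive $u\in C(J)$, the inequality $Tu\le cu$ implies $\lambda\le c$, and $Tu\ge cu$ implies $\lambda\ge c$. Taking $u=1$ gives
$$0<\min(1,\kappa(1-q))\le\lambda\le1 .$$

We use the Krein–Rutman theorem [16, Thm. 19.2]: if a compact operator preserves a closed cone with dense linear span and has positive spectral radius, then that radius is an eigenvalue with an eigenvector in the cone.

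The nonnegative nonincreasing functions form such a cone, since their differences include all Lipschitz functions. By (2), $T$ preserves it. So there is a nonincreasing $g\ge0$ with $Tg=\lambda g$ and $g(0)=1$.

This eigenfunction has no zero in $J$. If $t_0$ were its first zero, then $qt_0<t_0<\kappa$, and (2) would give $Tg(t_0)>0$. Put $\gamma=g(q\kappa)>0$.

The survival probabilities satisfy $a_0=1$ and $a_{n+1}=\psi(\lambda a_n)$. We claim that
$$a_n\,g\ \le\ \tau_n\ \le\ a_n\,g/\gamma\qquad\text{on }J .$$
This holds for $n=0$ because $g\le1\le g/\gamma$. By concavity, $\psi(cs)\ge c\psi(s)$ for $c\le1$ and $\psi(cs)\le c\psi(s)$ for $c\ge1$. So the claim for $n$ implies
$$a_{n+1}\,g\le\psi(\lambda a_ng)\le\tau_{n+1}\le\psi(\lambda a_ng/\gamma)\le a_{n+1}\,g/\gamma .$$
Evaluating at $t=0$ proves (b) with $C=1/\gamma$.

**Part (c).** First let $\kappa\le1$, so that $T=T_\kappa$. Extend $g$ to $[0,\kappa]$ by
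$$g(t)=\frac1\lambda\int_t^\kappa g(qy)\,dy=1-\frac1\lambda\int_0^tg(qy)\,dy .$$
The extension is positive on $[0,\kappa)$ and vanishes at $\kappa$. Iterating the last equation $j$ times produces the first $j$ terms of $\mathcal E_q(t/\lambda)$, with remainder at most $(t/\lambda)^j/j!$. Thus $g(t)=\mathcal E_q(t/\lambda)$. In particular, $z(q)$ exists and equals $\kappa/\lambda$.

For general $\kappa$, the function $u(t)=\mathcal E_q(z(q)\,t/\kappa)$ is strictly positive on $J$. Since $\mathcal E_q'(z)=-\mathcal E_q(qz)$, we have
$$Tu\le T_\kappa u=\frac{\kappa}{z(q)}\,u .$$
Hence $\lambda\le\kappa/z(q)$.

It remains to bound $z(q)$, and for this we take $\kappa=1$. As $g$ is strictly decreasing,
$$1/z(q)=\lambda=\int_0^1g(qy)\,dy<1 .$$
Finally let $u(t)=e^{-ct}$ with $c=1/(q(1-q))$. For $t\le q$,
$$Tu(t)\le\frac{e^{-cqt}}{cq}=(1-q)\,e^{c(1-q)t}\,u(t)\le e(1-q)\,u(t).$$
Therefore $1/z(q)\le e(1-q)$. ∎
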